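\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\st}{s.t.}

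\title{Curved Shapley-Folkman Lemma and a Maximal Estimate for the Duality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove a Shapley-Folkman lemma in which convex combinations of $k+1$ points are replaced by arbitrary $k$-dimensional chains. It bounds the duality gap of a separable problem by the cost of connecting competing minimizers along curved paths and surfaces. The bound holds under the assumptions of Bi and Tang, contains their estimate and its facial refinement, and can be smaller than both by an arbitrarily large factor. A converse theorem shows that no further real sequence can be admitted as a measure of nonconvexity in this bound, for any function. For a class of objectives that includes all quadratics on balls and spheres, we obtain the exact worst-case duality gap. Nonconvex constraints are treated by the same method.
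\end{abstract}

\section{Introduction}

Most a priori bounds on the duality gap of separable problems rest on the following lemma of Shapley and Folkman, published by Starr \cite{Starr}.

\begin{theorem}\label{thm:sf}
If $S_1,\dots,S_n \subseteq \RR^m$, then every point of $\sum_i\conv S_i$ is a sum of points $z^i \in \conv S_i$, at most $m$ of which lie outside the corresponding $S_i$.
\end{theorem}

\begin{remark}
Superscripts label vectors and subscripts label their components. The norm $\norm{\cdot}$, and all distances, refer to the maximum norm. We write $\cF$ for the class of proper lower semi-continuous functions with bounded domain on a finite-dimensional space.
\end{remark}

Given $f_1,\dots,f_n \in \cF$ and matrices $A_i$ with $m$ rows, consider the problem
\begin{equation}\label{eq:primal}
\begin{split}
\min \quad & \sum_{i=1}^nf_i(x^i) \\
\st \quad & \sum_{i=1}^nA_ix^i \leq b.
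\end{split}
\end{equation}
Let $p$ be its optimal value, and let
\[
d=\sup_{y \geq 0}\Big\{-\sum_{i=1}^nf_i^*(-A_i^Ty)-b^Ty\Big\}
\]
be the value of its dual. The \emph{$k$th nonconvexity} $\rho^k(f)$ is the supremum of $f(\sum_j\alpha_jx^j)-\sum_j\alpha_jf(x^j)$ over convex combinations of $k$ points of $\dom f$, and $\rho(f)=\sup_k\rho^k(f)$. Aubin and Ekeland \cite{AE} proved that $p-d \leq (m+1)\max_i\rho(f_i)$. Udell and Boyd \cite{UB} reduced this to the sum of the $m$ largest $\rho(f_i)$. Bi and Tang \cite{BT} introduced $\rho^k$ and proved
\begin{equation}\label{eq:bt}
p-d \leq \max\Big\{\sum_{i=1}^n\rho^{k_i+1}(f_i) \Bigm| k \in \ZZ_+^n,\ \sum_{i=1}^nk_i \leq m\Big\}.
\end{equation}
Here $k_i$ counts dimensions, so it is one less than the index used in \cite{BT}.

In Theorem~\ref{thm:sf}, one can also place the summands in faces whose dimensions add up to at most $m$. Results of this type are due to Artstein \cite{Artstein} and to Lawrence and Soltan \cite{LS}, and Dey and Xu \cite[Lemma~4]{DX} recently observed that they strengthen the lemma behind \eqref{eq:bt}. Applied to epigraphs, this argument replaces $\rho^{k+1}(f)$ by the supremum of $f-f^{**}$ over the lower faces of $\epi f^{**}$ of dimension at most $k$. We call the result the \emph{facial bound}. Other later work concerns perturbed constraints \cite{KCA}, algorithms attaining the known bounds \cite{DA}, and the limit $n \to \infty$ under smoothness assumptions \cite{DX}.

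Both \eqref{eq:bt} and the facial bound evaluate $f_i$ at a solution of the convexified problem. That point lies on a straight simplex spanned by minimizers of a Lagrangian. The simplex may cross a high peak of $f_i$ even when its vertices are joined by a low curved valley. In this paper, we show that the valley can be used in its place, with the same budget of $m$ dimensions and with no violation of the constraints.

Section~\ref{sec:curved} proves the version of the Shapley-Folkman lemma that makes this possible. Section~\ref{sec:nonconvexity} introduces the \emph{profiles} of a function, which are sequences recording the cost of curved fillings in each dimension. The sequences in \eqref{eq:bt} and in the facial bound are particular profiles. Section~\ref{sec:gap} contains the two main results: any profiles may be used in \eqref{eq:bt} (Theorem~\ref{thm:gap}), and no other real sequence may be used alongside them (Theorem~\ref{thm:converse}). Section~\ref{sec:application} determines the exact worst-case gap for a class of objectives. For one family of quadratics it equals $1$, while \eqref{eq:bt} and the facial bound equal $m$. Section~\ref{sec:nonlinear} deals with nonlinear constraints.

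\section{Curved Shapley-Folkman Lemma}\label{sec:curved}

All chains and homology groups have coefficients modulo $2$. We denote the singular chain complex of a set $X$ by $\cS(X)$. The \emph{support} $|c|$ of a chain is the union of the images of the simplices that occur in it. A \emph{chain map} is a linear map that preserves degrees, commutes with the boundary operator $\partial$, and sends each vertex to a sum of an odd number of vertices.

\begin{definition}
For $Y \subseteq \RR^m$ and $\delta>0$, the complex $\cP(Y,\delta)$ has as its basis in degree $k$ the tuples $\sigma=(y^0,\dots,y^k)$ of points of $Y$ whose mutual distances are less than $\delta$. The boundary of a tuple is the sum of the tuples obtained by deleting one entry.
\end{definition}

We regard the points of $Y$ as prices. A chain map $\cP(Y,\delta) \to \cS(X)$ chooses a response to each price, a path between the responses to any two nearby prices, a surface spanning the three paths that belong to three nearby prices, and so on.

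\begin{definition}
For linear subspaces $V_1,\dots,V_n \subseteq \RR^m$, let
\[
\cK(V)=\Big\{k \in \ZZ_+^n \Bigm| \sum_{i \in I}k_i \leq \dim\sum_{i \in I}V_i \text{ for all } I \subseteq \{1,\dots,n\}\Big\}.
\]
In particular, $\sum_ik_i \leq m$ for every $k \in \cK(V)$.
\end{definition}

\begin{theorem}\label{thm:curved}
Let $Y \subseteq \RR^m$ be a product of compact intervals, and let $b \in \RR^m$. For $i=1,\dots,n$, let $Z_i$ be a bounded subset of a subspace $V_i$ and let $\phi_i:\cP(Y,\delta) \to \cS(Z_i)$ be a chain map. Then there exist $y \in Y$, $k \in \cK(V)$, tuples $\sigma_i$ of degree $k_i$ with all entries within $\delta$ of $y$, and points $z^i \in |\phi_i(\sigma_i)|$ such that
\begin{equation}\label{eq:vi}
(y'-y)^T\Big(\sum_{i=1}^nz^i-b\Big) \leq 0 \quad \text{for all } y' \in Y.
\end{equation}
\end{theorem}

Straight simplices give back the known lemmas. Let $z=\sum_i\bar z^i$, where $\bar z^i$ is a convex combination, with positive weights, of a finite set $S_i' \subseteq S_i$. Translate the sets so that $\bar z^i=0$, and take $V_i=\operatorname{span}S_i'$, $Y=[-1,1]^m$ and $b=0$. Choose for each $y$ a minimizer of $y^Tx$ over $S_i'$, and let $\phi_i$ send a tuple to the affine simplex on the chosen minimizers. Then \eqref{eq:vi} gives $\norm{\sum_iz^i}_1=\sum_iy^Tz^i \leq O(\delta)$. Letting $\delta \to 0$, we write $z$ as a sum of convex combinations of $k_i+1$ points of $S_i$, where $\sum_ik_i \leq \dim\sum_iV_i$. This dimension is at most that of the smallest face of $\sum_i\conv S_i$ containing $z$. Thus Theorem~\ref{thm:sf} and the refined lemma of \cite{BT} both follow.

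\begin{remark}
Condition \eqref{eq:vi} is modeled on the Gale-Nikaido-Debreu lemma \cite{Debreu}. Replacing convexity by acyclicity in fixed point arguments goes back to Eilenberg and Montgomery \cite{EM}, and set-valued maps filtered by dimension were studied by Shchepin and Brodskii \cite{SB}. In optimization, Chandrasekaran et al.\ \cite{CDRS} used a degree argument to show that a continuous choice of Lagrangian optimizers forces a zero gap. The additional content of Theorem~\ref{thm:curved} is the budget $k \in \cK(V)$ shared by the summands. For straight simplices, the rank conditions in $\cK(V)$ are implicit in the facial arguments cited above.
\end{remark}

The proof uses the acyclic carrier lemma \cite[\S13]{Munkres} in the following form. The source may be a complex of tuples, simplices or cubes. Subcomplexes of a cubical complex may be used as targets in place of sets.

\begin{lemma}\label{lem:carrier}
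Assign to each basis element $\sigma$ a nonempty set $W(\sigma)$, so that $W(\sigma') \subseteq W(\sigma)$ whenever $\sigma'$ is a face of $\sigma$.
\begin{enumerate}[label=(\alph*)]
\item If $\tilde H_{k-1}(W(\sigma))=0$ for every $\sigma$ of degree $k \geq 1$, then there is a chain map with $|\phi(\sigma)| \subseteq W(\sigma)$ for all $\sigma$.
\item If every $W(\sigma)$ is acyclic, then two such maps differ by $\partial\Gamma+\Gamma\partial$, where $|\Gamma(\sigma)| \subseteq W(\sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use induction on the degree. For (a), let $\phi(\sigma)$ be a chain in $W(\sigma)$ with boundary $\phi(\partial\sigma)$. For (b), let $\Gamma(\sigma)$ be a chain in $W(\sigma)$ with boundary $\phi(\sigma)+\phi'(\sigma)+\Gamma(\partial\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curved}]
Let $\Pi$ be the coordinatewise projection onto $Y$. Choose $r$ such that $\norm{y-b+\sum_iz^i} \leq r$ for all $y \in Y$ and $z^i \in \conv Z_i$. Triangulate $\Omega=[-r-1,r+1]^m$ by simplices of diameter less than $\delta$ on each of which $\Pi$ is affine, and order the vertices.

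We define chain maps $\psi_0,\dots,\psi_n$ from this triangulation to the affine chains of $\RR^m$. The map $\psi_0$ is induced by $u \mapsto \Pi u-u-b$. For $i \geq 1$, apply $\Pi$ to the vertices of a simplex, apply $\phi_i$ to the resulting tuple, subdivide barycentrically $\nu$ times, and replace each singular simplex by the affine simplex with the same vertices. Each of these steps is a chain map. The chain $\psi_i(\sigma)$ lies in $\conv Z_i$, and it lies in any prescribed neighborhood of $|\phi_i(\Pi\sigma)|$ once $\nu$ is large.

For $\sigma=(u^0,\dots,u^l)$, put
\[
\Psi(\sigma)=\sum_{0=j_0 \leq j_1 \leq \dots \leq j_{n+1}=l}\psi_0(u^{j_0},\dots,u^{j_1})*\dots*\psi_n(u^{j_n},\dots,u^{j_{n+1}}).
\]
Here $\tau_0*\dots*\tau_n$ is the image under addition of the standard triangulation of a product of affine simplices $\tau_0\times\dots\times\tau_n$, and $*$ is extended multilinearly. The map $\Psi$ is the composition of the Alexander-Whitney diagonal, the tensor product of the $\psi_i$, the Eilenberg-Zilber shuffle map \cite[Chapter~VIII, \S8]{MacLane}, and addition. Hence it is a chain map.

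Every point of $|\Psi(\sigma)|$ has the form $\Pi u-u-b+\sum_iz^i$ with $u \in \sigma$ and $z^i \in \conv Z_i$. It therefore lies in the convex set $W(\sigma)=\{-u \mid u \in \sigma\}+[-r,r]^m$. These sets also carry the chain map induced by $u \mapsto -u$. If $\sigma \subseteq \partial\Omega$, all points of $W(\sigma)$ have norm at least $1$.

Let $c$ be the sum of all $m$-simplices, and let $\norm{w}<1$. By Lemma~\ref{lem:carrier}(b), the cycle $\partial\Psi(c)=\Psi(\partial c)$ is homologous in $\RR^m\setminus\{w\}$ to the reflected boundary of $\Omega$. The latter does not bound in $\RR^m\setminus\{w\}$, so $w \in |\Psi(c)|$. Thus $|\Psi(c)|$ contains a neighborhood of $0$. The chain $\Psi(c)$ has finitely many simplices, and the degenerate ones are nowhere dense. Hence $0$ lies in one whose image has dimension $m$.

This simplex is contained in a Minkowski sum $\tau_0+\dots+\tau_n$. Here $\tau_i$ is an affine $k_i$-simplex that occurs in $\psi_i(\sigma_i')$, the $\sigma_i'$ are faces of one $m$-simplex $\sigma$, and $k_0+\dots+k_n=m$. Since the sum has dimension $m$, the direction spaces of the $\tau_i$ have dimensions $k_i$ and are independent. For $i \geq 1$ they lie in $V_i$, so $(k_1,\dots,k_n) \in \cK(V)$. Since the sum contains $0$, there are $u \in \sigma$ and $z^i \in \tau_i$ with
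\[
\sum_{i=1}^nz^i-b=u-\Pi u.
\]
This gives \eqref{eq:vi} for $y=\Pi u$. Finally, let $\nu \to \infty$ along a subsequence on which $\sigma$ and the $\sigma_i'$ are fixed and $u$ and the $z^i$ converge. The limits satisfy the theorem with $\sigma_i=\Pi\sigma_i'$.
\end{proof}

Chain maps are often easier to construct on a grid. Let $G$ be a cubical grid of mesh $h$ in $\RR^N$, with cellular chain complex $\cC(G)$, and let $c_\sigma$ denote the center of a cell $\sigma$. Round each coordinate to the nearest grid value, breaking ties upward. The entries of a tuple in $\cP(\RR^N,h)$ are then rounded to vertices of a common cell. Lemma~\ref{lem:carrier}(a) gives chain maps
\begin{equation}\label{eq:grid}
\kappa:\cP(\RR^N,h) \to \cC(G), \qquad \iota:\cC(G) \to \cS(\RR^N)
\end{equation}
such that $\kappa(y^0,\dots,y^k)$ lies in the smallest such cell and $|\iota(\sigma)| \subseteq \sigma$. In particular, $\kappa(y^0,\dots,y^k)$ lies within $2h$ of $y^0$.

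\section{Profiles of Nonconvexity}\label{sec:nonconvexity}

Throughout this section, $f \in \cF$ is a function on $\RR^N$. We recall that $\epi f^{**}=\conv\epi f$ \cite[Section~X.1.5]{HL}. For $\bar x \in \conv\dom f$ and $a \in [0,+\infty]$, let $U_\epsilon(\bar x,y,a)$ be the open $\epsilon$-neighborhood of
\[
\{x \in \conv\dom f \mid f(x)+y^T(x-\bar x) \leq f^{**}(\bar x)+a+\epsilon\}.
\]

\begin{definition}\label{def:profile}
A sequence $0 \leq t_0 \leq t_1 \leq \dots \leq +\infty$ is a \emph{profile} of $f$ if, for all $\bar x \in \conv\dom f$ and all $R,\epsilon>0$, there are $\delta>0$ and a chain map $\phi:\cP([-R,R]^N,\delta) \to \cS(\RR^N)$ such that every tuple satisfies
\[
|\phi(y^0,\dots,y^k)| \subseteq U_\epsilon(\bar x,y^0,t_k).
\]
\end{definition}

Like $\rho^k$, profiles are unchanged by adding a linear function to $f$ or by an invertible affine change of variables. To verify the definition, we will use the loss
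\[
\ell_y(x)=f(x)+y^Tx-\min_{x'}\{f(x')+y^Tx'\}.
\]
With $\Delta=1+2\sup_{x \in \dom f}\norm{x}_1$, we have
\[
\ell_{y'} \leq \ell_y+\Delta\norm{y-y'}, \qquad f(x)+y^T(x-\bar x) \leq f^{**}(\bar x)+\ell_y(x).
\]
So it suffices to keep $\phi(y^0,\dots,y^k)$ within $\epsilon$ of the points of $\conv\dom f$ where $\ell_{y^0} \leq t_k+\epsilon$.

We first show that the earlier measures are profiles. Let $M(y)=\partial f^*(-y)$, which is the convex hull of the minimizers of $\ell_y$. On this set $\ell_y=f-f^{**}$. Define
\[
\varphi_k(f)=\sup\{f(x)-f^{**}(x) \mid x \in M(y),\ \dim M(y) \leq k\}.
\]
Only exposed faces enter this supremum, so $\varphi_k$ is no larger than the quantity in the facial bound. By Carath\'eodory's theorem, $\varphi_k(f) \leq \rho^{k+1}(f)$.

\begin{proposition}\label{prop:old}
The sequences $t_k=\rho^{k+1}(f)$ and $t_k=\varphi_k(f)$ are profiles of $f$.
\end{proposition}
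\begin{proof}
Choose a minimizer $x(y)$ of each $\ell_y$, and send $(y^0,\dots,y^k)$ to the affine simplex with vertices $x(y^j)$. On this simplex $\ell_{y^0} \leq \rho^{k+1}(f)+\Delta\delta$, which proves the first claim.

For $k<N$, the set of points where the subdifferential of a finite convex function on $\RR^N$ has dimension greater than $k$ has Hausdorff dimension at most $N-k-1$ \cite{AAC}. Its projection along a $k$-dimensional subspace is thus a null set. Hence, for almost every translate $G$ of a grid of mesh $h$, we have $\dim M(y) \leq k$ at all points of all $k$-cells, for every $k$.

Let $\xi_\eta(y)$ be the minimizer of $f^{**}(x)+y^Tx+\eta\norm{x}_2^2$, which is continuous in $y$. If $\eta \to 0$ and $y' \to y$, every limit point of $\xi_\eta(y')$ lies in $M(y)$. By compactness, for small $\eta$ each of the finitely many cells $\sigma$ within $2h$ of $[-R,R]^N$ is mapped by $\xi_\eta$ into the $\epsilon$-neighborhood of $\bigcup_{y \in \sigma}M(y)$. If $2h\Delta \leq \epsilon$, the chain map $\xi_\eta\circ\iota\circ\kappa$ proves the second claim.
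\end{proof}

A different profile can be read from the sublevel sets. For $k \geq 1$, let the \emph{$k$th barrier} $\beta_k(f)$ be the infimum of all $\beta \geq 0$ such that, for every $y$ and $a$, each reduced $(k-1)$-cycle in $\{\ell_y<a\}$ bounds in $\{\ell_y<a+\beta\}$. For instance, $\beta_1$ is the largest height of a mountain pass above the higher of the two points it joins.

\begin{proposition}\label{prop:barrier}
The sequence $t_0=0$, $t_k=\beta_1(f)+\dots+\beta_k(f)$ is a profile of $f$.
\end{proposition}
\begin{proof}
On a grid of mesh $h$, we construct a chain map $\chi$ that sends each $k$-cell $\sigma$ with $t_k<+\infty$ into $\{\ell_{c_\sigma}<t_k+(k+1)\Delta h\}$. Send each vertex $y$ to a minimizer of $\ell_y$. The centers of the facets of a $k$-cell $\sigma$ are at distance $h/2$ from $c_\sigma$. By induction, $\chi(\partial\sigma)$ is therefore a reduced cycle in $\{\ell_{c_\sigma}<t_{k-1}+(k+\frac12)\Delta h\}$, and it bounds in the required set. If $t_k=+\infty$, fill this cycle in $\conv\dom f$. Only degrees $k \leq N$ occur, so $\chi\circ\kappa$ satisfies Definition~\ref{def:profile} when $(N+3)\Delta h \leq \epsilon$.
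\end{proof}

The next two examples give profiles that will turn out to be optimal.

\begin{example}\label{ex:symmetric}
Suppose that $f \in \cF$ has the form
\begin{equation}\label{eq:symmetric}
f(x)=g(|x_1|^q,\dots,|x_N|^q),
\end{equation}
where $q \geq 1$ and $g:\RR^N_+ \to \RR\cup\{+\infty\}$ is convex but not necessarily monotone. We abbreviate the argument of $g$ to $|x|^q$, and write $x_T$ for the components of $x$ in an index set $T$. We claim that
\[
\zeta_k(f)=\sup\Big\{\min_{x_T=0}\ell_y(x) \Bigm| |T| \leq k,\ y_T=0\Big\}
\]
is a profile of $f$. The topological part of the argument is the following.

\begin{lemma}\label{lem:reflect}
Let $C \subseteq \RR^N_+$ be a polytope, $D$ an index set, and $k \geq 0$. Suppose that for every $T \subseteq D$ with $|T| \leq k$, some $u \in C$ has $u_T=0$. Then
\[
X(C,D)=\{v \in \RR^N \mid (|v_1|,\dots,|v_N|) \in C,\ v_s \geq 0 \text{ for } s \notin D\}
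\]
is nonempty, and its reduced homology vanishes in degrees less than $k$.
\end{lemma}
\begin{proof}
We use induction on $|D|$. The cases $D=\emptyset$ and $k=0$ are clear. Otherwise pick $s \in D$, and cut the polyhedron $X(C,D)$ along $v_s=0$. Both halves are copies of $X(C,D\setminus\{s\})$, which satisfies the hypothesis with $k$. Their intersection is $X(C\cap\{u_s=0\},D\setminus\{s\})$, which satisfies it with $k-1$. The Mayer-Vietoris sequence gives the result.
\end{proof}

Set $\sgn 0=1$. Whenever $\ell_y$ is finite somewhere on $\{x_T=0\}$, fix a minimizer $x(y,T)$ over that subspace. Consider a tuple $\sigma=(y^0,\dots,y^k)$. If $\zeta_k=+\infty$, let $W(\sigma)=\conv\dom f$. Otherwise, let $D$ be the set of indices $s$ for which $\sgn y^j_s$ depends on $j$, and put
\begin{align*}
C&=\conv\{|x(y^j,T)|^q \mid 0 \leq j \leq k,\ T \subseteq D,\ |T| \leq k\}, \\
W(\sigma)&=\{x \mid |x|^q \in C,\ x_s\sgn y^0_s \leq 0 \text{ for } s \notin D\}.
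\end{align*}
Passing to a face of $\sigma$ can only shrink $W(\sigma)$. Moreover, $W(\sigma)$ is homeomorphic to $X(C,D)$. By Lemmas~\ref{lem:reflect} and~\ref{lem:carrier}(a), there is a chain map carried by the sets $W(\sigma)$.

It remains to bound the loss. For $s \in D$ we have $|y^j_s|<\delta$. Comparing $y^j$ first with the vector obtained by setting its components in $T$ to zero, and then with $y^0$, we get $\ell_{y^0}(x(y^j,T)) \leq \zeta_k+2\Delta\delta$. The function
\[
\hat\ell(u)=g(u)-\sum_s|y^0_s|u_s^{1/q}-\min_x\{f(x)+(y^0)^Tx\}
\]
is convex, and $\hat\ell(|x|^q) \leq \ell_{y^0}(x)$. Hence $\hat\ell \leq \zeta_k+2\Delta\delta$ on $C$. For $x \in W(\sigma)$, it follows that
\[
\ell_{y^0}(x) \leq \hat\ell(|x|^q)+2\sum_{s \in D}|y^0_sx_s| \leq \zeta_k+3\Delta\delta.
\]
This proves the claim.
\end{example}

\begin{example}\label{ex:quadratic}
Let $f(x)=x^TQx+c^Tx$ on the Euclidean unit ball, where the symmetric matrix $Q$ has eigenvalues $\lambda_1 \leq \dots \leq \lambda_N$ and $\lambda_1<0$. Put $\lambda_s=+\infty$ for $s>N$. We may assume that $Q$ is diagonal and $c=0$. Then $f$ has the form \eqref{eq:symmetric} with $q=2$, a substitution familiar from \cite{BTe}. We claim that
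\begin{equation}\label{eq:ball}
\zeta_k(f)=\min\{\lambda_{k+1},0\}-\lambda_1.
\end{equation}

Let $|T| \leq k$ and $y_T=0$. Let $x$ minimize $\ell_y$, and put $\mu=\sum_{s \in T}x_s^2 \leq 1$. Setting $x_T$ to zero raises the loss by at most $-\lambda_1\mu$. If $\lambda_{k+1}<0$, also choose $r \leq k+1$ outside $T$, and increase $x_r^2$ by $\mu$, with the sign of $x_r$ chosen so that $y_rx_r \leq 0$. The total increase is then at most $(\lambda_{k+1}-\lambda_1)\mu$. This proves the upper bound in \eqref{eq:ball}. It is attained for $y=0$ and $T=\{1,\dots,\min\{k,N\}\}$.

In contrast, if $\lambda_1$ is simple, then
\begin{equation}\label{eq:ballold}
\varphi_k(f)=\rho^{k+1}(f)=|\lambda_1| \quad \text{for all } k \geq 1.
\end{equation}
Indeed, $M(0)$ is a diameter of the ball and $\ell_0(0)=|\lambda_1|$. In the other direction, $f+|\lambda_1|(\norm{x}_2^2-1)$ is convex and lies between $f-|\lambda_1|$ and $f$.

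If the domain is the unit sphere, the same transfer of mass gives $\zeta_k(f)=\lambda_{k+1}-\lambda_1$, whereas $\rho^2(f)=+\infty$.
\end{example}

\section{Bounding Duality Gap by Profiles}\label{sec:gap}

We now state the bound and its converse. Write $\cK(A)$ for $\cK(V)$ when $V_i$ is the column space of $A_i$.

\begin{theorem}\label{thm:gap}
Assume that $d<+\infty$, which is the case if \eqref{eq:primal} is feasible. Let $t^i$ be any profile of $f_i$. Then
\begin{equation}\label{eq:main}
p-d \leq B:=\max_{k \in \cK(A)}\sum_{i=1}^nt^i_{k_i}.
\end{equation}
The same holds if the constraints in \eqref{eq:primal} are equalities.
\end{theorem}

\begin{theorem}\label{thm:converse}
Let $f \in \cF$ be a function on $\RR^N$, and let $0 \leq t_0 \leq t_1 \leq \cdots$ be a sequence of real numbers that is not a profile of $f$. Then there is a feasible problem \eqref{eq:primal} with $n=2$ and $m=N+1$ such that $f_1-f$ is linear, $f_2$ has a real profile $t'$ with $t'_0=0$, and
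\[
p-d>\max\{t_k+t'_l \mid k+l \leq m\}.
\]
\end{theorem}

By Proposition~\ref{prop:old}, Theorem~\ref{thm:gap} contains \eqref{eq:bt} and the facial bound. Together, the two theorems say that a nonnegative nondecreasing real sequence can stand for $f$, up to linear terms, in all instances of \eqref{eq:main} if and only if it is a profile of $f$.

We will use the standard formula
\begin{equation}\label{eq:relaxed}
d=\min\Big\{\sum_if_i^{**}(x^i) \Bigm| \sum_iA_ix^i \leq b\Big\}
\end{equation}
and its analogue for equalities. It holds because the sublevel sets of the $f_i^{**}$ are compact. The right side is therefore a proper, convex and lower semi-continuous function of $b$, and its biconjugate is $d$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We may assume that $B<+\infty$. Let $(\bar x^1,\dots,\bar x^n)$ attain \eqref{eq:relaxed}. Fix $R \geq 1$, and put $Y=[-R,R]^m$ and $\epsilon=R^{-2}$. Definition~\ref{def:profile}, applied to $f_i$, $\bar x^i$, $\epsilon$ and a cube containing $A_i^TY$, gives a chain map $\chi_i$. For small $\delta \leq \epsilon$, the composition $\phi_i=A_i\circ\chi_i\circ A_i^T$ is a chain map on $\cP(Y,\delta)$. Its values lie in a bounded subset of the column space of $A_i$.

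Apply Theorem~\ref{thm:curved} with $\sum_iA_i\bar x^i$ in place of $b$. We obtain $k \in \cK(A)$, a point $y \in Y$, points $y^i$ within $\epsilon$ of $y$, and $w^i \in U_\epsilon(\bar x^i,A_i^Ty^i,t^i_{k_i})$ such that
\[
y^T\sum_iA_i(w^i-\bar x^i)=R\norm[\Big]{\sum_iA_i(w^i-\bar x^i)}_1.
\]
Each $w^i$ is within $\epsilon$ of a point $x^i \in \dom f_i$ satisfying
\[
f_i(x^i)+(y^i)^TA_i(x^i-\bar x^i) \leq f_i^{**}(\bar x^i)+t^i_{k_i}+\epsilon.
\]
Adding these inequalities gives
\[
\sum_if_i(x^i)+R\norm[\Big]{\sum_iA_i(x^i-\bar x^i)}_1 \leq d+B+C(1+R)\epsilon,
\]
where $C$ depends only on the matrices and the domains.

Now let $R \to \infty$ along a sequence on which the $x^i$ converge. The $f_i$ are bounded below, so the limit satisfies $\sum_iA_ix^i=\sum_iA_i\bar x^i$ and is feasible. By lower semi-continuity, its objective value is at most $d+B$.
\end{proof}

Two lemmas are needed for the converse. The first lets us build examples with equality constraints.

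\begin{lemma}\label{lem:equality}
Let $p$ and $d<+\infty$ be the values of a problem with constraints $\sum_iA_ix^i=b$. Let $p_\nu$ and $d_\nu$ be the values of \eqref{eq:primal} with objectives $f_i(x^i)-\nu\mathbf{1}^TA_ix^i$. Then $\liminf_{\nu \to \infty}(p_\nu-d_\nu) \geq p-d$.
\end{lemma}
\begin{proof}
Add the constant $\nu\mathbf{1}^Tb$ to the new objective, which does not change the gap. On the feasible set, the objective becomes $\sum_if_i(x^i)+\nu\norm{b-\sum_iA_ix^i}_1$. By \eqref{eq:relaxed}, $d_\nu \leq d$. If $p_\nu$ stays bounded along a subsequence, every limit point of the corresponding minimizers satisfies the equalities. Lower semi-continuity then gives $\liminf p_\nu \geq p$.
\end{proof}

The second is the Fredholm alternative for chain maps. It turns the absence of a chain map into the existence of one in the opposite direction.

\begin{lemma}\label{lem:alternative}
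Let $K$ be a finite connected cubical complex, and let $E$ be a set of pairs $(\sigma,\tau)$ of cells of equal dimension. Then at least one of the following chain maps $\cC(K) \to \cC(K)$ exists:
\begin{enumerate}[label=(\alph*)]
\item a map $\alpha$ such that $\tau$ occurs in $\alpha(\sigma)$ only if $(\sigma,\tau) \in E$;
\item a map $\gamma$ such that $\sigma$ occurs in $\gamma(\tau)$ only if $(\sigma,\tau) \notin E$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\alpha_0$ send every vertex to a fixed vertex $v$ and every other cell to zero. For each linear map $\Gamma$ of degree $1$, the map $\alpha_0+\partial\Gamma+\Gamma\partial$ is a chain map. If (a) fails, $\alpha_0$ is therefore outside the span of the maps $\partial\Gamma+\Gamma\partial$ and the elementary maps $\sigma \mapsto \tau$ with $(\sigma,\tau) \in E$.

Choose a linear functional that vanishes on this span and equals $1$ at $\alpha_0$. Write it as $\alpha \mapsto \tr(\gamma\alpha)$, where $\gamma$ preserves degrees. Vanishing on the elementary maps is the support condition in (b). Next, $\tr((\gamma\partial+\partial\gamma)\Gamma)=0$ for all $\Gamma$, so $\gamma$ commutes with $\partial$. Finally, $\tr(\gamma\alpha_0)=1$ says that $\gamma(v)$ consists of an odd number of vertices. Since $K$ is connected, the same holds at every vertex.
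\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The second function will essentially be $-f$, and its profile will come from transposing the map $\gamma$.

After a translation, Definition~\ref{def:profile} fails at $\bar x=0$ for some $R$ and $\epsilon$. It still fails when $R$ is increased, so we assume $\dom f \subseteq [-R+1,R-1]^N$. Put $Y=[-R,R]^N$ and $a_k=f^{**}(0)+t_k$.

\emph{Step 1: discretization.}
The function $\tilde f(x)=\min_{x'}\{f(x')+\Lambda\norm{x-x'}\}$ is continuous, and $\tilde f \leq f$. For large $\Lambda$, it has the following properties:
\begin{enumerate}[label=(\roman*)]
\item If $y \in Y$, $k \leq N$ and $\tilde f(x)+y^Tx \leq a_k+\epsilon$, then $x \in U_\epsilon(0,y,t_k)$.
\item $\tilde f \geq a_N+\epsilon+2NR(R+1)$ on $\partial Y$.
\end{enumerate}
For (i), the minimizer $x'$ satisfies $f(x')+y^Tx'+(\Lambda-NR)\norm{x-x'} \leq a_k+\epsilon$, and $f(x')+y^Tx'$ is bounded below uniformly. For (ii), the distance from $\partial Y$ to $\dom f$ is at least $1$.

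Choose $h \leq 1/3$ with $R/h \in \ZZ$, so small that $\tilde f(x)+y^Tx$ changes by at most $\epsilon/4$ when $x$ and $y$ move by at most $2h$ in $[-R-1,R+1]^N$. Let $G$ be the grid with vertex set $h\ZZ^N$, and let $K$ consist of its cells in $Y$. Let $E$ be the set of pairs $(\sigma,\tau)$ of $k$-cells of $K$, for $0 \leq k \leq N$, such that
\[
\tilde f(c_\tau)+c_\sigma^Tc_\tau \leq a_k+\epsilon/2.
\]
If the map $\alpha$ of Lemma~\ref{lem:alternative} existed, then by (i) the map $\iota\circ\alpha\circ\kappa$ would satisfy Definition~\ref{def:profile} for our $\bar x$, $R$ and $\epsilon$. Hence the map $\gamma$ exists.

\emph{Step 2: transposition.}
Since $K$ is acyclic, $\gamma=\id+\partial\Gamma+\Gamma\partial$ for some $\Gamma:\cC(K) \to \cC(K)$. Extend $\Gamma$ by zero to the other cells of $G$, and extend $\gamma$ to $\cC(G)$ by the same formula. For $\tau \notin K$, the chain $\gamma(\tau)$ is the sum of $\tau$ and some cells of $K$.

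Let $G^*$ be the translate of $G$ by $(h/2,\dots,h/2)$. Each $k$-cell $\sigma$ of $G$ has a dual $(N-k)$-cell $\sigma^*$ of $G^*$ with the same center, and duality reverses incidence. Define $\theta:\cC(G^*) \to \cC(G^*)$ by letting $\tau^*$ occur in $\theta(\sigma^*)$ exactly when $\sigma$ occurs in $\gamma(\tau)$. Then $\theta=\id+\partial\Gamma^*+\Gamma^*\partial$, where $\Gamma^*$ is the transpose of $\Gamma$. So $\theta$ is a chain map.

Let $\Pi$ be the projection onto $Y$. Suppose that $\tau^*$ occurs in $\theta(\sigma^*)$ and that $\dim\sigma^*=l$. We claim that, whenever $\norm{y-c_\sigma} \leq 2h$, $x \in \Pi\tau^*$ and $\bar x \in Y$,
\begin{equation}\label{eq:dualbound}
-\tilde f(x)-y^T(x-\bar x) \leq (R+1)\norm{\bar x}_1-a_{N-l}-\epsilon/4.
\end{equation}
If $\tau \in K$, then $\sigma \in K$ and $(\sigma,\tau) \notin E$. Thus $\tilde f(x)+y^Tx \geq a_{N-l}+\epsilon/4$ and $\norm{y} \leq R+1$, which gives \eqref{eq:dualbound}.

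If $\tau \notin K$, then $x \in \partial Y$. Suppose that $|y_s|>R+1$ for some $s$. Then the $s$th coordinate of $c_\sigma$ exceeds $R+h$ in absolute value, so $\sigma \notin K$ and hence $\sigma=\tau$. It follows that $x_s=R\sgn y_s$, and so $y_s(x_s-\bar x_s) \geq 0$. For each remaining $s$, we have $|y_s(x_s-\bar x_s)| \leq 2R(R+1)$. Now \eqref{eq:dualbound} follows from (ii).

\emph{Step 3: the second function.}
Let $e(x)=(R+1)\norm{x}_1-H$, where $H>a_{N+1}+\epsilon$ is so large that $e \leq -\tilde f$ on $Y$. On $Y\times[-1,1]$, define
\[
F(x,w)=\begin{dcases*}
-\tilde f(x), & if $|w|<1$, \\
e(x), & if $|w|=1$,
\end{dcases*}
\]
and let $F=+\infty$ elsewhere. Then $F \in \cF$, and $F^{**}(x,w)=e(x)$ on the domain. Put
\[
t'_0=0, \qquad t'_{l+1}=H-a_{N-l}-\epsilon/4 \quad (0 \leq l \leq N),
\]
and keep $t'$ constant afterward. This sequence is nondecreasing, and the right side of \eqref{eq:dualbound} equals $e(\bar x)+t'_{l+1}$.

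To show that $t'$ is a profile of $F$, fix $(\bar x,\bar w) \in \dom F$ and $\delta \leq h$. It is convenient to write prices as $-(y,\mu)$. Regard $J=[-2,2]$ as a complex with one edge. Rounding $y$ to $G^*$ and $\mu$ to $2\sgn\mu$ gives, as in \eqref{eq:grid}, a chain map $\kappa':\cP(\RR^{N+1},\delta) \to \cC(G^*\times J)$. Define a continuous map on $\RR^N\times J$ by
\[
\Sigma(x,r)=\begin{dcases*}
(\Pi x,r), & if $|r| \leq 1$, \\
\big((2-|r|)\Pi x+(|r|-1)\bar x,\ \sgn r\big), & if $1 \leq |r| \leq 2$.
\end{dcases*}
\]
Let $\phi=\Sigma\circ\iota\circ(\theta\otimes\id)\circ\kappa'$, where $\iota$ again realizes cells as singular chains. Consider a tuple of degree $k$ with first entry $-(y,\mu)$. Since $\delta$ is arbitrary, it is enough to show that every point $(x,w)$ in the support of its image satisfies
\begin{equation}\label{eq:partner}
F(x,w)-y^T(x-\bar x)-\mu(w-\bar w) \leq e(\bar x)+t'_k+2\delta.
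\end{equation}

Two kinds of cells can occur in the image of the tuple under $\kappa'$. A cell $\sigma^*\times\{\pm2\}$ occurs only if $\pm\mu>-\delta$. It contributes at most the point $(\bar x,\pm1)$, where \eqref{eq:partner} holds.

A cell $\sigma^*\times J$ occurs only if $|\mu|<\delta$, $\dim\sigma^*=k-1$ and $\norm{y-c_\sigma} \leq 2h$. It contributes points $(x,w)$ with $x \in \Pi\tau^*$, where $\tau^*$ occurs in $\theta(\sigma^*)$. At these points, \eqref{eq:partner} follows from \eqref{eq:dualbound} because $F(x,w) \leq -\tilde f(x)$. It also contributes the segments from such points $(x,\pm1)$ to $(\bar x,\pm1)$. The left side of \eqref{eq:partner} is convex on each segment and obeys the bound at both ends. Hence $t'$ is a profile of $F$.

\emph{Step 4: the gap.}
Minimize $f(x^1)+F(x^2,w)$ subject to the $N+1$ equalities $x^1=x^2$ and $w=0$. This problem is feasible, and $p \geq 0$ because $\tilde f \leq f$. By \eqref{eq:relaxed}, $d \leq f^{**}(0)+e(0)$. Therefore
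\[
p-d \geq H-f^{**}(0).
\]
Let $k+l \leq N+1$. If $l \geq 1$, then $a_{N+1-l} \geq a_k$, so
\[
t_k+t'_l \leq t_k+H-a_k-\epsilon/4=H-f^{**}(0)-\epsilon/4.
\]
If $l=0$, then $t_k+t'_0 \leq t_{N+1}<H-f^{**}(0)-\epsilon$. Lemma~\ref{lem:equality} converts this example into one with inequality constraints.
\end{proof}

Once the profiles are known, the weaker form of \eqref{eq:main} with the single condition $\sum_ik_i \leq m$ can be evaluated by dynamic programming in $O(nm^2)$ operations. The other conditions in $\cK(A)$ help when a group of variables enters the constraints with low rank.

\section{Applications}\label{sec:application}

\subsection{Exact Worst-Case Gaps and Trust Region Problems}

Estimates such as \eqref{eq:bt} do not depend on $b$ or on linear terms in the objectives. For the functions of Example~\ref{ex:symmetric}, we can find the best estimate with this property.

\begin{theorem}\label{thm:exact}
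Let $f_1,\dots,f_n \in \cF$ have the form \eqref{eq:symmetric}, and let $V_1,\dots,V_n$ be subspaces of $\RR^m$. Consider all problems \eqref{eq:primal} with $d<+\infty$ in which the columns of $A_i$ lie in $V_i$ and the objectives differ from the $f_i$ by linear functions. Over these problems,
\[
\sup(p-d)=\max_{k \in \cK(V)}\sum_{i=1}^n\zeta_{k_i}(f_i).
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:gap} and Example~\ref{ex:symmetric}, since $\cK(A) \subseteq \cK(V)$.

For the lower bound, fix $k \in \cK(V)$, index sets $T_i$ with $|T_i| \leq k_i$, and vectors $y^i$ that vanish on $T_i$. Rado's theorem \cite{Rado} states that one can choose $k_i$ vectors from each $V_i$, all of them linearly independent, exactly when $k \in \cK(V)$. So there are independent vectors $v^{is} \in V_i$ indexed by $s \in T_i$. Put $A_ix=\sum_{s \in T_i}x_sv^{is}$, and minimize $\sum_i(f_i(x^i)+(y^i)^Tx^i)$ subject to $\sum_iA_ix^i=0$. The constraints say that $x^i_{T_i}=0$ for all $i$.

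An unconstrained minimizer of the $i$th term remains a minimizer when its signs in $T_i$ are reversed. The midpoint of these two points satisfies the constraints. By \eqref{eq:relaxed}, $d$ is thus the sum of the unconstrained minima, and
\[
p-d=\sum_{i=1}^n\min_{x_{T_i}=0}\ell^i_{y^i}(x),
\]
where $\ell^i$ is the loss of $f_i$. Apply Lemma~\ref{lem:equality}, and take the supremum over $k$, $T_i$ and $y^i$.
\end{proof}

The case $n=1$, together with Theorem~\ref{thm:gap}, shows that $\zeta(f)$ is the smallest profile of a function \eqref{eq:symmetric}.

Now let each $f_i$ be a nonconvex quadratic on a Euclidean unit ball, with eigenvalues $\lambda^i_1 \leq \lambda^i_2 \leq \cdots$ as in Example~\ref{ex:quadratic}. By \eqref{eq:ball}, the worst duality gap over all linear terms and all systems of $m$ linear constraints is exactly
\begin{equation}\label{eq:trust}
\max\Big\{\sum_{i=1}^n\big(\min\{\lambda^i_{k_i+1},0\}-\lambda^i_1\big) \Bigm| k \in \ZZ^n_+,\ \sum_{i=1}^nk_i \leq m\Big\}.
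\end{equation}
This vanishes when every lowest eigenvalue has multiplicity greater than $m$, which for $n=1$ agrees with the dimension condition of Jeyakumar and Li \cite{JL}.

For example, let every block have dimension $N$ and eigenvalues $\lambda_s=-1+(s-1)/N$, and let $n \geq m$. Then \eqref{eq:trust} equals $m/N$. By \eqref{eq:ballold}, both \eqref{eq:bt} and the facial bound equal $m$. For $N=m$, the gap is thus at most $1$ however many constraints there are, while the earlier estimates grow linearly.

\subsection{Single-Path Routing in Networks}

The rank conditions are useful even with straight simplices. In the routing problem of \cite{BT}, $n$ users share $L$ links, each user sends on one path, and utilities are logarithmic. It is shown there that $\rho^{k+1}(f_i) \leq \log(k+1)$, which gives the bound $L\log2$ when $n \geq L$.

Suppose that all but $n_1 \geq 1$ users have their paths in a subnetwork with $L_0$ links. For $k \in \cK(A)$, the $k_i$ of these local users add up to at most $L_0$, and those of the others add up to at most $L$. Using $\log(k+1) \leq k\log2$ for the first group and concavity for the second, Theorem~\ref{thm:gap} gives
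\[
p-d \leq L_0\log2+n_1\log\Big(1+\frac{L}{n_1}\Big).
\]
For fixed $L_0$ and $n_1$, this is logarithmic in the number of links.

\section{Extension to Nonlinear Constraints}\label{sec:nonlinear}

Replace the constraints in \eqref{eq:primal} by $\sum_ig_i(x^i) \leq b$, where each $g_i$ is continuous and takes values in a subspace $V_i \subseteq \RR^m$. The estimates in \cite{BS,BT} for such problems require that a mixture of points can be replaced by a single point that uses no more of any resource. The barriers of Section~\ref{sec:nonconvexity} give an estimate without this requirement.

Define the Lagrangian and the dual function by
\[
\mathcal{L}(x,y)=\sum_{i=1}^n\big(f_i(x^i)+y^Tg_i(x^i)\big)-y^Tb, \qquad \omega(y)=\min_x\mathcal{L}(x,y),
\]
so that $d=\sup_{y \geq 0}\omega(y)$. Fix $Y=[0,R]^m$ with $R>0$. Let $\beta^i_k$ be the barriers defined from the losses $f_i+y^Tg_i-\min(f_i+y^Tg_i)$, using only prices $y \in Y$. Put
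\[
B=\max_{k \in \cK(V)}\sum_{i=1}^n(\beta^i_1+\dots+\beta^i_{k_i}).
\]

\begin{theorem}
If $\omega(y)+B<\max_Y\omega$ for every $y \in Y$ with $\norm{y}=R$, then $p \leq d+B$.
\end{theorem}
\begin{proof}
The hypothesis implies $B<+\infty$. Carry out the construction of Proposition~\ref{prop:barrier} on a grid of mesh $h$ subdividing $Y$, with $\Delta=1+2\sup_{\dom f_i}\norm{g_i}_1$, and push the chains forward by $g_i$. In degrees where the sum of the barriers is infinite, fill the cycles in $\conv g_i(\dom f_i)$. These degrees do not occur in any $k \in \cK(V)$.

Theorem~\ref{thm:curved} gives $x$ and $y \in Y$ such that $y$ maximizes $\mathcal{L}(x,\cdot)$ over $Y$ and $\mathcal{L}(x,y) \leq \omega(y)+B+O(h)$. Let $h \to 0$ along a convergent subsequence. Condition \eqref{eq:vi} passes to the limit because the $g_i$ are continuous. Since $\omega$ is continuous and the $f_i$ are lower semi-continuous, we obtain
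\[
\max_Y\omega \leq \max_{y' \in Y}\mathcal{L}(x,y')=\mathcal{L}(x,y) \leq \omega(y)+B.
\]
The hypothesis now forces $\norm{y}<R$. Maximality of $y$ then shows that $x$ is feasible and that $y^T(\sum_ig_i(x^i)-b)=0$. Hence $p \leq \mathcal{L}(x,y) \leq d+B$.
\end{proof}

For instance, if some $\hat x$ satisfies every constraint with slack $\eta>0$, the hypothesis holds whenever $\eta R>B+\sum_if_i(\hat x^i)-\omega(0)$.

\section{Conclusion}

The budget of $m$ dimensions in the Shapley-Folkman lemma does not depend on the simplices being straight. Each subproblem may connect its competing minimizers along curved chains, and the duality gap is bounded by the cost of those chains. The resulting profiles include the earlier measures of nonconvexity, and no other real sequence can be added to them. This maximality concerns estimates of the additive form \eqref{eq:main}. We have shown that the estimate is the exact worst case for the functions \eqref{eq:symmetric}; identifying all objectives for which this is true is left open.

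\end{document}
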